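\documentclass[a4paper,10pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{dsfont}
\usepackage{hyperref}

\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\bra}[1]{\langle #1 |}
\newcommand{\one}{\mathds{1}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Flip}{\mathbb{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}

\begin{document}

\title[Non-monotonicity of a quantum optimal transport cost]{A short proof that a quantum optimal transport cost is not monotone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
M\"uller-Hermes showed that the quantum optimal transport cost of Chakrabarti et al.\ can increase under a partial trace, using a pair of matrices found numerically. We give a short proof of this theorem, for all dimensions $d\geq 4$, that needs no numerical input. It comes down to comparing a Hermitian matrix with its absolute value.
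\end{abstract}

\maketitle

\section{Introduction}

Let $\M_d$ denote the complex $d\times d$ matrices and $\D(\C^d)\subset\M_d$ the quantum states. The flip operator $\Flip_d$ exchanges the two factors of $\C^d\otimes\C^d$, and the projections onto the symmetric and antisymmetric subspaces are
\[
P_{\mathrm{sym}}(d)=\tfrac12(\one+\Flip_d)\quad\text{ and }\quad P_{\mathrm{asym}}(d)=\tfrac12(\one-\Flip_d).
\]
A \emph{coupling} of $\rho,\sigma\in\D(\C^d)$ is a state $\tau_{AB}\in\D(\C^d\otimes\C^d)$ with $\tau_A=\rho$ and $\tau_B=\sigma$. The following quantities go back to~\cite{CYL19}.

\begin{defn}
The \emph{quantum optimal transport cost} of $\rho,\sigma\in\D(\C^d)$ is
\[
T(\rho,\sigma)=\min\big\{\Tr[\tau P_{\mathrm{asym}}(d)] ~:~ \tau\text{ is a coupling of }\rho\text{ and }\sigma\big\},
\]
and their \emph{quantum Wasserstein semi-distance} is $W(\rho,\sigma)=\sqrt{T(\rho,\sigma)}$.
\end{defn}

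The cost $T$ does not increase when a qubit channel or a mixed unitary channel is applied to both states~\cite{BEZ23}, and the same was conjectured for all quantum channels~\cite{BEZ23,FECZ22}. M\"uller-Hermes~\cite[Theorem 3.2]{MH22} refuted the conjecture by showing that in every dimension $d\geq4$ some pair of states satisfies
\[
T(\rho,\sigma)>T\Big(\rho\otimes\frac{\one_2}{2},\sigma\otimes\frac{\one_2}{2}\Big).
\]
More recently, Miller~\cite{Mil26} disproved the triangle inequality for $W$ with explicit diagonal states. Diagonal states are of no help here, since Gao, Ji and Yu~\cite[Proposition 4.1]{GJY26} proved that the two sides above agree whenever $\rho$ and $\sigma$ commute.

The only proof of non-monotonicity that we know of is the original one. Up to an affine change of variables, it reduces the theorem to finding Hermitian matrices $E,F$ such that
\begin{equation}\label{equ:Goal}
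H=E\otimes\one+\one\otimes F\quad\text{ satisfies }\quad H-\Flip_d\geq0\quad\text{ and }\quad H+\Flip_d\ngeq0 .
\end{equation}
All of the difficulty lies in \eqref{equ:Goal}. In~\cite{MH22} a numerically found pair in $\M_4$ is displayed, and it is left to the reader to test two complex $16\times16$ matrices with decimal entries for positivity.

We keep this reduction, which we prove again in a few lines, and replace the numerical step by an argument. In suitable coordinates $-\Flip_4$ is a positive map on $\M_4$. As a result, \emph{every} real diagonal $4\times 4$ matrix with distinct diagonal entries can serve as $E$, after a multiple of the identity is added. The technique is borrowed from Lieb's work on the Hubbard model~\cite{Lie89}: one writes a ground state as a Hermitian matrix, passes to its absolute value, and treats the case of equality by showing that a kernel is an invariant subspace. Our contribution is a choice of $H$ to which this technique applies. The proof has two parts:
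\begin{itemize}
\item Section~\ref{sec:Props} records two properties of the flip operator.
\item Section~\ref{sec:mon} establishes \eqref{equ:Goal} for $d=4$ and deduces the theorem for all $d\geq 4$.
\end{itemize}
Neither part relies on a result from the works cited.

\section{Properties of the flip operator}\label{sec:Props}

\subsection{Tensoring with the singlet}

As observed in~\cite{MH22}, an additional pair of qubits can reverse the sign of the flip. The singlet $\ket{\omega}=(\ket{1}\otimes\ket{2}-\ket{2}\otimes\ket{1})/\sqrt2$ has both marginals equal to $\one_2/2$, and $\Flip_2\ket{\omega}=-\ket{\omega}$. If $\ket{\psi}\in\C^d\otimes\C^d$ is a unit vector with marginals $\rho$ and $\sigma$, then the pure state $\ket{\psi}_{A_1B_1}\otimes\ket{\omega}_{A_2B_2}$ is a coupling of $\rho\otimes\one_2/2$ and $\sigma\otimes\one_2/2$. The flip exchanging $A_1A_2$ with $B_1B_2$ is $\Flip_d\otimes\Flip_2$, and hence
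\begin{equation}\label{equ:Singlet}
T\Big(\rho\otimes\frac{\one_2}{2},\sigma\otimes\frac{\one_2}{2}\Big)\leq\frac{1+\bra{\psi}\Flip_d\ket{\psi}}{2}.
\end{equation}

\subsection{Formulation as a map on matrices}

Consider the real matrix
\[
J=\frac{1}{\sqrt3}\begin{pmatrix}0&1&1&1\\-1&0&1&-1\\-1&-1&0&1\\-1&1&-1&0\end{pmatrix}.
\]
We only use that $J^T=-J$, that $J^TJ=\one_4$, and that no off-diagonal entry of $J$ is zero. The linear map
\[
\Theta:\M_4\to\M_4,\qquad\Theta(X)=JX^TJ^T,
\]
commutes with taking adjoints and preserves positive semidefiniteness. It is the time reversal map, which also appears in the entanglement criteria of~\cite{Bre06,Hal06}.

To $X\in\M_4$ we associate the vector with coefficient matrix $XJ$, that is,
\[
\ket{\psi_X}=\sum_{i,j=1}^4(XJ)_{ij}\,\ket{i}\otimes\ket{j}.
\]
This is a linear bijection from $\M_4$ onto $\C^4\otimes\C^4$ with $\langle\psi_X|\psi_Y\rangle=\Tr[X^\dagger Y]$. Given a real diagonal matrix $E\in\M_4$, put
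\begin{equation}\label{equ:H}
H=E\otimes\one_4+\one_4\otimes J^TEJ .
\end{equation}
On coefficient matrices, $A\otimes B$ acts as $M\mapsto AMB^T$ and $\Flip_4$ acts as $M\mapsto M^T$. Thus $H$ sends $XJ$ to $(EX+XE)J$, while $\Flip_4$ sends $XJ$ to $-JX^T=-\Theta(X)J$. In other words,
\begin{equation}\label{equ:Key}
H\ket{\psi_X}=\ket{\psi_{EX+XE}}\quad\text{ and }\quad\Flip_4\ket{\psi_X}=-\ket{\psi_{\Theta(X)}}.
\end{equation}

\section{The cost can increase under a partial trace}\label{sec:mon}

Take $E=\diag(1,2,3,4)+c\one_4$ in \eqref{equ:H}. The constant $c\in\R$ shifts $H$ by $2c\one$, so we can fix it in such a way that the smallest eigenvalue of $H-\Flip_4$ is zero. Then $H-\Flip_4\geq0$ by construction, and the next lemma gives the other half of \eqref{equ:Goal}.

\begin{lem}\label{lem:Main}
The operator $H+\Flip_4$ is not positive semidefinite.
\end{lem}

\begin{proof}
Since $H-\Flip_4$ is singular, \eqref{equ:Key} gives a matrix $X\neq0$ with
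\begin{equation}\label{equ:X}
EX+XE=-\Theta(X).
\end{equation}
Both $X+X^\dagger$ and $\mathrm{i}(X-X^\dagger)$ solve this equation too, so we may take $X$ to be Hermitian. Write $X=P-Q$ with $P,Q\geq0$ and $PQ=0$, and let $Y=P+Q$. Using \eqref{equ:Key}, and then $Y^2=X^2$ together with \eqref{equ:X}, we obtain
\begin{align*}
\bra{\psi_Y}(H+\Flip_4)\ket{\psi_Y}&=2\Tr[EY^2]-\Tr[Y\Theta(Y)]\\
&=-\Tr[X\Theta(X)]-\Tr[Y\Theta(Y)]\\
&=-2\Tr[P\Theta(P)]-2\Tr[Q\Theta(Q)]\leq0 .
\end{align*}
Suppose that $H+\Flip_4\geq0$. Then $\ket{\psi_Y}$ lies in its kernel, which means that $EY+YE=\Theta(Y)$. Adding and subtracting \eqref{equ:X} yields
\begin{equation}\label{equ:PQ}
EP+PE=\Theta(Q)\quad\text{ and }\quad EQ+QE=\Theta(P).
\end{equation}

Let $\ket{v}\in\ker P$. The first equation in \eqref{equ:PQ} gives $\bra{v}\Theta(Q)\ket{v}=0$, and so $\Theta(Q)\ket{v}=0$ by positivity. The same equation now gives $PE\ket{v}=0$. Hence $\ker P$ is invariant under $E$, and by symmetry so is $\ker Q$. As $E$ is diagonal with distinct eigenvalues, both kernels are spanned by standard basis vectors.

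If $\ket{i}\in\ker P$, then we have just seen that $JQ^TJ^T\ket{i}=0$. Since $Q^T=\overline{Q}$ and $J^T=-J$ is real and invertible, this says that $J\ket{i}\in\ker Q$. All coordinates of $J\ket{i}$ other than the $i$th are nonzero, and therefore
\begin{equation}\label{equ:Spread}
\ket{i}\in\ker P\quad\Longrightarrow\quad\ket{j}\in\ker Q\ \text{ for all } j\neq i .
\end{equation}
The same holds with $P$ and $Q$ exchanged.

Because $PQ=0$, one of the two kernels, say $\ker P$, is nonzero and so contains a basis vector. Applying \eqref{equ:Spread} back and forth, we find that $\ker Q$ contains three basis vectors, then that $\ker P$ contains all four, and then that $\ker Q$ contains all four. Thus $X=0$, a contradiction.
\end{proof}

\begin{thm}[\cite{MH22}]\label{thm:Main}
In every dimension $d\geq4$ one can find $\rho,\sigma\in\D(\C^d)$ with
\[
T(\rho,\sigma)>T\Big(\rho\otimes\frac{\one_2}{2},\sigma\otimes\frac{\one_2}{2}\Big).
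\]
Hence tracing out a qubit can strictly increase both $T$ and $W$.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:Main} there is a unit vector $\ket{\psi}\in\C^4\otimes\C^4$ with $\bra{\psi}(H+\Flip_4)\ket{\psi}<0$. Regard $\C^4$ as a subspace of $\C^d$, and let $\rho,\sigma\in\D(\C^d)$ be the marginals of $\ket{\psi}$.

Let $\tau$ be any coupling of $\rho$ and $\sigma$. It is positive and both of its marginals are supported on $\C^4$, so it is supported on $\C^4\otimes\C^4$, where $\Flip_d$ agrees with $\Flip_4$. We have $\Flip_4\leq H$, and by \eqref{equ:H} the expectation of $H$ in a state depends only on the marginals. Therefore
\[
\Tr[\tau\Flip_d]\leq\Tr[\tau H]=\bra{\psi}H\ket{\psi}.
\]
Together with the choice of $\ket{\psi}$ and \eqref{equ:Singlet}, this gives
\[
T(\rho,\sigma)\geq\frac{1-\bra{\psi}H\ket{\psi}}{2}>\frac{1+\bra{\psi}\Flip_4\ket{\psi}}{2}\geq T\Big(\rho\otimes\frac{\one_2}{2},\sigma\otimes\frac{\one_2}{2}\Big).\qedhere
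\]
\end{proof}

It is easy to see why this construction begins in dimension four. An antisymmetric orthogonal matrix $J$ exists only in even dimensions. In dimension two, every step of the proof of Lemma~\ref{lem:Main} remains valid except the last: there \eqref{equ:Spread} only leads from $\ket{1}$ to $\ket{2}$ and back, so the kernels do not grow.

\section{Conclusion}

The non-monotonicity theorem of~\cite{MH22} follows from the positivity of time reversal on $\C^4$, and the only arithmetic needed is the check that $J$ is orthogonal. As in the original proof, the states are the marginals of a vector on which a given operator has negative expectation. The argument does not decide the case $d=3$, which was also left open in~\cite{MH22}.

\end{document}
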